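\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the monotonicity of circular correlation\\ in the bivariate wrapped geometric distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairs of directions recorded on a compass scale can be modeled by the bivariate wrapped geometric distribution of Dhakad, Jha and Mukherjee. Their main theorem states that the Jupp--Mardia correlation of this distribution grows as the dependence parameter moves away from zero in either direction. The original proof uses closed-form trigonometric moments and a polynomial inequality of degree eight. We give a one-page proof that needs neither. Once the variance is written with an independent copy, the theorem follows from the fact that $1/r+cr$ decreases on $(0,1]$ when $c<1$. The proof gives strict monotonicity and applies to arbitrary symmetric circular weights, discrete or continuous. We also show that symmetry cannot be omitted: the same property for the generalized wrapped geometric distribution, previously stated on numerical evidence, fails for some parameter values.
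\end{abstract}

\section{Introduction}\label{sec1}

Many measurements in meteorology and biology are angles, and they often come in pairs; \citet{mardia2000} give a general account of such data. When each angle is reported as one of finitely many equally spaced directions, as is common for wind, a pair of measurements is a point of a discrete torus. A model for these pairs is easier to interpret if one of its parameters orders the strength of association between the two directions.

For continuous angles, the available models include the bivariate von Mises distributions \citep{mardia2007}, the bivariate wrapped Cauchy distribution \citep{kato2015} and distributions built from circulas \citep{jones2015}. Circular correlations of the von Mises models were derived by \citet{chakraborty2018}. For discrete angles, \citet{dhakad2026} introduced the bivariate wrapped geometric (BWG) distribution and the bivariate generalized wrapped geometric (BGWG) distribution. A related model for cylindrical data appears in \citet{dhakadjha2026}.

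The interpretation of the BWG dependence parameter $\rho$ rests on Theorem~4 of \citet{dhakad2026}: the correlation coefficient of \citet{jupp1980} increases with $\rho$ for $\rho>0$ and decreases with $\rho$ for $\rho<0$. The difficulty is that $\rho$ changes the marginal distributions, so the variances move together with the covariances. The only earlier proof known to us is in Appendix~F of that paper. It splits the coefficient into a cosine term and a sine term, evaluates six variances and covariances in closed form, and differentiates two rational functions. This leaves a two-variable polynomial, of degree eight in one variable and six in the other, whose non-negativity is established by a substitution and a separate analysis of each coefficient.

We keep the splitting into two terms and replace the remaining steps. Each term is a product of two regression slopes, and the reciprocal of each absolute slope is the expectation of a quantity that decreases pointwise in $|\rho|$. To obtain this form we use the classical identity
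\begin{equation}\label{eq:copy}
\var(U)=\tfrac12\,\E\big[(U-U')^2\big],
\end{equation}
where $U'$ is an independent copy of $U$; see, for example, \citet{hoeffding1948}. No geometric series has to be summed, because the argument depends on the symmetry of the weights and not on their values.

Section~\ref{sec2} describes the model, and Section~\ref{sec3} states the monotonicity theorem. Section~\ref{sec4} treats the BGWG distribution, and Section~\ref{sec5} offers concluding comments. The proofs are in the appendices, and Appendix~\ref{appA} does not depend on Appendix~\ref{appB}.

\section{Bivariate model on the torus}\label{sec2}

We recall the BWG distribution in Subsection~\ref{subsec21} and isolate the structure needed for the proof in Subsection~\ref{subsec22}.

\subsection{Bivariate wrapped geometric distribution}\label{subsec21}

Write $\mathbf Z_m=\{0,1,\dots,m-1\}$. A pair of angles $(X_1,X_2)$ has the BWG distribution if, for $k\in\mathbf Z_{m_1}$ and $l\in\mathbf Z_{m_2}$,
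\begin{equation}\label{eq:bwg}
P\Big(\frac{2\pi k}{m_1},\frac{2\pi l}{m_2}\Big)\propto
\big(q^{\zeta_1}+q^{m_1-\zeta_1}\big)\big(s^{\zeta_2}+s^{m_2-\zeta_2}\big)
\Big\{1+\rho\cos\Big(\frac{2\pi\zeta_1}{m_1}-\delta\frac{2\pi\zeta_2}{m_2}\Big)\Big\},
\end{equation}
with $\zeta_1=(k-\alpha)\bmod m_1$ and $\zeta_2=(l-\beta)\bmod m_2$. Here $\alpha\in\mathbf Z_{m_1}$ and $\beta\in\mathbf Z_{m_2}$ are locations, $q,s\in(0,1)$ control concentration, and $\rho\in[-1,1]$ and $\delta\in\{-1,1\}$ control dependence.

\subsection{Cosine-weighted product distribution}\label{subsec22}

Put $\Theta_1=X_1-2\pi\alpha/m_1$ and $\Theta_2=\delta(X_2-2\pi\beta/m_2)$. By \eqref{eq:bwg}, the law of $(\Theta_1,\Theta_2)$ has the form
\begin{equation}\label{eq:general}
P_\rho(d\theta_1,d\theta_2)=\frac{1+\rho\cos(\theta_1-\theta_2)}{Z}\,\mu_1(d\theta_1)\,\mu_2(d\theta_2),
\end{equation}
where $Z=Z(\rho)$ is a normalizing constant and $\mu_1,\mu_2$ are probability distributions on the circle that do not depend on $\rho$. In the BWG case, $\mu_i$ has $m_i$ support points. It is also \emph{symmetric}, that is, invariant under $\theta\mapsto-\theta$, since the weight $q^\zeta+q^{m-\zeta}$ is unchanged by $\zeta\mapsto(-\zeta)\bmod m$.

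\section{Monotonicity of the correlation in $\rho$}\label{sec3}

Let $\Sigma_{ij}$ be the $2\times2$ matrix of covariances between $(\cos X_i,\sin X_i)$ and $(\cos X_j,\sin X_j)$. The coefficient of \citet{jupp1980} is
\begin{equation}\label{eq:jm}
\rho_1^2=\tr\big(\Sigma_{11}^{-1}\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}\big).
\end{equation}
The inverses exist exactly when neither embedded angle is confined to a line, that is, when each angle has at least three support points. For the BWG distribution, the definition therefore presupposes $m_1,m_2\ge3$.

Rotating or reflecting the angles replaces $\Sigma_{ij}$ by $O_i\Sigma_{ij}O_j^\top$ with $O_1,O_2$ orthogonal, and this leaves \eqref{eq:jm} unchanged. Hence $(X_1,X_2)$ and $(\Theta_1,\Theta_2)$ have the same coefficient.

\begin{theorem}\label{thm1}
Let $\mu_1$ and $\mu_2$ be symmetric distributions on the circle, each with at least three support points. Under \eqref{eq:general}, the coefficient $\rho_1^2$ vanishes at $\rho=0$, is strictly increasing in $\rho$ on $[0,1]$, and is strictly decreasing in $\rho$ on $[-1,0]$. In particular, this holds for the BWG distribution, for all $m_1,m_2\ge3$ and all $q,s,\alpha,\beta,\delta$.
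\end{theorem}
\noindent Appendix~\ref{appA} contains the proof.

\begin{remark}
The limiting BWG distributions with $q=1$ or $s=1$ are included, since the corresponding $\mu_i$ is uniform on its grid. The singular cases can be covered by using Moore--Penrose inverses in \eqref{eq:jm}. If $\min(m_1,m_2)=2$, only the cosine term of \eqref{eq:split} below remains, and the cosine half of the proof gives the same conclusion. If one angle is constant, the coefficient is zero.
\end{remark}

\section{Generalized BWG distribution}\label{sec4}

The BGWG distribution is defined by \eqref{eq:bwg} with real locations $\alpha\in[0,m_1)$ and $\beta\in[0,m_2)$. It still has the form \eqref{eq:general}. If $2\alpha$ and $2\beta$ are integers, then $\mu_1$ and $\mu_2$ are symmetric and Theorem~\ref{thm1} applies.

Remark~1 of \citet{dhakad2026} asserts monotonicity for all locations, on the basis of numerical checks. The next result shows that this assertion needs a restriction on the parameters.

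\begin{theorem}\label{thm2}
Let $m_1,m_2\ge3$. There are $a\in(0,\frac12)$ and $\rho_*\in(-1,0)$ with the following property. For the BGWG distribution with $\alpha=\beta=a$, $\delta=-1$ and $q=s$ sufficiently small, $\rho_1^2$ is smaller at $\rho=\rho_*$ than at $\rho=\rho_*/2$. Hence $\rho_1^2$ is not decreasing in $\rho$ on $[-1,0)$.
\end{theorem}
\noindent Appendix~\ref{appB} contains the proof.

For example, when $m_1=m_2=4$ one can take $a=1/10$ and $\rho_*=-2\cos(2\pi/5)\approx-0.618$. The theorem concerns highly concentrated distributions, and it makes no claim about the parameter values fitted to wind data by \citet{dhakad2026}.

\section{Conclusion}\label{sec5}

The monotonicity of the BWG correlation follows from the symmetry of the two weights and the bound $|\cos\theta|\le1$. The parameter $\rho$ therefore keeps its interpretation if the geometric weights are replaced by von Mises, wrapped Cauchy or other symmetric weights, on a grid or on the whole circle. For asymmetric weights the property can fail. We have not determined the full set of BGWG parameters for which it holds.

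\appendix

\section{Proof of Theorem~\ref{thm1}}\label{appA}

Let $U_i=\cos\Theta_i$ and $V_i=\sin\Theta_i$. Variances and covariances are taken under $P_\rho$, while $\E_0$ denotes expectation under $P_0=\mu_1\otimes\mu_2$. Put
\[
c_i=\E_0U_i,\qquad e_i=\E_0U_i^2,\qquad u_i=e_i-c_i^2,\qquad v_i=\E_0V_i^2 .
\]
Since $\mu_i$ has at least three support points, $|c_i|<1$ and $u_i,v_i>0$.

The density of $P_\rho$ with respect to $P_0$ is $(1+\rho U_1U_2+\rho V_1V_2)/Z$, and $\E_0$ vanishes on any term that is odd in $\Theta_1$ or in $\Theta_2$. Thus $Z=1+\rho c_1c_2>0$, and $\Theta_1$ has the positive density $(1+\rho c_2U_1)/Z$ with respect to $\mu_1$. The same holds with the indices exchanged, so $U_1,U_2,V_1,V_2$ have positive variances.

The law $P_\rho$ is invariant under $(\Theta_1,\Theta_2)\mapsto(-\Theta_1,-\Theta_2)$. Hence each $V_j$ has mean zero and is uncorrelated with each $U_i$. All the matrices $\Sigma_{ij}$ of $(\Theta_1,\Theta_2)$ are therefore diagonal, and
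\begin{equation}\label{eq:split}
\rho_1^2=\frac{|\cov(U_1,U_2)|}{\var(U_1)}\cdot\frac{|\cov(U_1,U_2)|}{\var(U_2)}
+\frac{|\cov(V_1,V_2)|}{\var(V_1)}\cdot\frac{|\cov(V_1,V_2)|}{\var(V_2)} .
\end{equation}
The joint density gives
\begin{align*}
Z^2\cov(U_1,U_2)&=(1+\rho c_1c_2)(c_1c_2+\rho e_1e_2)-(c_1+\rho e_1c_2)(c_2+\rho c_1e_2)=\rho\,u_1u_2,\\
Z\cov(V_1,V_2)&=\rho\,v_1v_2 .
\end{align*}
In particular, $\rho_1^2$ is zero at $\rho=0$ and positive elsewhere. The marginal density and \eqref{eq:copy} give
\begin{align*}
Z^2\var(U_1)&=\tfrac12\,\E_0\big[(U_1-U_1')^2(1+\rho c_2U_1)(1+\rho c_2U_1')\big],\\
Z\var(V_1)&=\E_0\big[V_1^2(1+\rho c_2U_1)\big],
\end{align*}
where, under $\E_0$, the variable $U_1'$ is an independent copy of $U_1$.

Now fix the sign of $\rho$ and write $\rho=\pm r$ with $0<r\le1$. For $x,y\in(-1,1)$, the function
\[
h_r(x,y)=\frac{(1+\rho x)(1+\rho y)}{r}=\frac1r+rxy\pm(x+y)
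\]
is positive and strictly decreasing in $r$, because its derivative is $xy-1/r^2<0$. On dividing each variance by the absolute value of the matching covariance, $Z$ cancels:
\[
\frac{\var(U_1)}{|\cov(U_1,U_2)|}=\frac{\E_0\big[(U_1-U_1')^2\,h_r(c_2U_1,c_2U_1')\big]}{2u_1u_2},
\qquad
\frac{\var(V_1)}{|\cov(V_1,V_2)|}=\frac{\E_0\big[V_1^2\,h_r(c_2U_1,0)\big]}{v_1v_2}.
\]
On the right-hand sides only $h_r$ depends on $r$, and the weights $(U_1-U_1')^2$ and $V_1^2$ are non-negative with positive means. Both ratios therefore decrease strictly in $r$, and so do the two ratios with the indices exchanged. Hence all four factors in \eqref{eq:split} are positive and strictly increasing in $r=|\rho|$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{appB}

As $q\to0$, the leading term of $\rho_1^2$ comes from a single $2\times2$ block of cells. We choose $\rho_*$ so that this block has rank one.

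\medskip
\noindent\textbf{Choice of parameters.}
For $a\in(0,\frac12)$, set
\[
t_i=\frac{\pi}{m_i},\qquad \gamma=(1-2a)(t_1+t_2),\qquad \rho_*=-\frac{\cos\gamma}{\cos t_1\cos t_2}.
\]
The number $-\rho_*$ tends to $1-\tan t_1\tan t_2<1$ as $a\to0$, and to $1/(\cos t_1\cos t_2)>1$ as $a\to\frac12$. By continuity we can fix $a$ with $\rho_*\in(-1,0)$.

Let $\rho\in\{\rho_*,\rho_*/2\}$. The last factor of \eqref{eq:bwg} is
\[
K_{kl}=1+\rho\cos\{2t_1(k-a)+2t_2(l-a)\},
\]
which is positive and does not depend on $q$. The angles in $K_{00}$ and $K_{11}$ are $\gamma\mp(t_1+t_2)$, and those in $K_{01}$ and $K_{10}$ are $\gamma\mp(t_1-t_2)$. From
\[
\{1+\rho\cos(\gamma-t)\}\{1+\rho\cos(\gamma+t)\}=1+2\rho\cos\gamma\cos t+\rho^2(\cos^2t-\sin^2\gamma)
\]
we obtain
\[
D:=K_{00}K_{11}-K_{10}K_{01}=-4\rho\sin t_1\sin t_2\,(\cos\gamma+\rho\cos t_1\cos t_2).
\]
Thus $D=0$ at $\rho_*$, and $D\ne0$ at $\rho_*/2$.

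\medskip
\noindent\textbf{Bounds for the coefficient.}
Let $p_{kl}$ be the cell probabilities, let $p_{k\cdot}$ and $p_{\cdot l}$ be their marginals, and put $d_{kl}=p_{kl}-p_{k\cdot}p_{\cdot l}$. We use the standard bounds (compare \citealp{lancaster1958})
\begin{equation}\label{eq:bounds}
\corr(\cos X_1,\cos X_2)^2\le\rho_1^2\le\sum_{k,l}\frac{d_{kl}^2}{p_{k\cdot}p_{\cdot l}} .
\end{equation}
To verify them, center $(\cos X_1,\sin X_1)^\top$ and multiply it by $\Sigma_{11}^{-1/2}$ to obtain orthonormal variables $f_1,f_2$. Define $g_1,g_2$ from $X_2$ in the same way. Then $\rho_1^2=\sum_{i,j}(\E f_ig_j)^2$. The standardized cosines are linear combinations of the $f_i$ and of the $g_j$ with unit coefficient vectors, so the Cauchy--Schwarz inequality gives the lower bound. Under the product of the marginals, the four functions $f_ig_j$ are orthonormal, and their inner products with $d_{kl}/(p_{k\cdot}p_{\cdot l})$ are the numbers $\E f_ig_j$. Bessel's inequality gives the upper bound.

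\medskip
\noindent\textbf{Behavior as $q\to0$.}
We have $p_{kl}\propto w_kw_l'K_{kl}$, where
\[
w_0=1+q^{m_1-2a},\qquad w_k=q^{k-2a}+q^{m_1-k}\quad(1\le k\le m_1-1),
\]
and $w_l'$ is defined likewise with $m_2$. Put $\varepsilon=q^{1-2a}$. Then $w_0\to1$, $w_1\sim\varepsilon$, and $w_k\le2q=o(\varepsilon)$ for $k\ge2$; the same is true of $w'$. Consequently,
\[
p_{k\cdot}\sim w_k\frac{K_{k0}}{K_{00}},\qquad
p_{\cdot l}\sim w_l'\frac{K_{0l}}{K_{00}},\qquad
d_{kl}=w_kw_l'\Big\{\frac{K_{00}K_{kl}-K_{k0}K_{0l}}{K_{00}^2}+o(1)\Big\}.
\]

First take $\rho=\rho_*$ and consider the sum in \eqref{eq:bounds}. The $(1,1)$ term is $o(\varepsilon^2)$ because $D=0$. Every other term with $k,l\ge1$ is $O(w_kw_l')=o(\varepsilon^2)$. The rows and columns of $(d_{kl})$ sum to zero, so $d_{k0}=O(\varepsilon w_k)$ and $d_{0l}=O(\varepsilon w_l')$ for $k,l\ge1$, and $d_{00}=O(\varepsilon^2)$. The terms with $k=0$ or $l=0$ are therefore $O(\varepsilon^3)$. Hence $\rho_1^2=o(\varepsilon^2)$ at $\rho_*$.

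Next take $\rho=\rho_*/2$. Let $F=1-\cos X_1$ and $G=1-\cos X_2$, with values $F_k$ and $G_l$ on the grid. Since $F_0=G_0=0$, both variances are $O(\varepsilon)$, and
\[
\cov(F,G)=\sum_{k,l\ge1}d_{kl}F_kG_l=\varepsilon^2\Big\{\frac{F_1G_1D}{K_{00}^2}+o(1)\Big\}.
\]
Here $F_1G_1D\ne0$, so the lower bound in \eqref{eq:bounds} gives $\rho_1^2\ge C\varepsilon^2$ for some constant $C>0$ and all small $q$. For small $q$, this exceeds the value at $\rho_*$. \qed

\end{document}
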